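# The Sinkhorn Loss for Gaussian Mixtures and its Nearly Linear Separation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood of a mixture of $K\ge3$ equally weighted Gaussians can have spurious local optima at arbitrarily large separation. Forcing the soft cluster labels to be balanced gives the entropic transport loss minimized by Sinkhorn-EM, which is advocated as a way to avoid such optima. We determine, up to logarithmic factors, the separation at which it does so. First, we construct mixtures with separation of order $K/\sqrt{\ln K}$ whose loss has a spurious local minimum that attracts Sinkhorn-EM. Second, we prove that separation of order $K\ln^{13}K$ excludes all spurious local minima, in every dimension and for every arrangement of the means. The threshold is therefore $K^{1+o(1)}$, far above the separation needed to learn the mixture.

## 1 Introduction

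*Entropic optimal transport* was developed as a loss for mixture models by Mena et al. [1], building on an observation of Rigollet and Weed [3]. It differs from the likelihood by one constraint. Let $X$ have distribution $\frac1K\sum_{i=1}^K\mathcal N(\mu_i,I_d)$, let $\theta=(\theta_1,\dots,\theta_K)$ be the fitted centers, and let the *pseudo-label* $y(X)$ be a distribution over these centers, with entropy $H(y)$. Consider

$$L_{ml}(\theta):=K\min_{y}\ \mathbb E\Big[\tfrac12\sum_j y_j|X-\theta_j|^2-H(y)\Big],\tag{1}$$

$$L(\theta):=K\min_{y:\ \mathbb Ey_j=1/K}\ \mathbb E\Big[\tfrac12\sum_j y_j|X-\theta_j|^2-H(y)\Big].\tag{2}$$

Up to scale and an additive constant, (1) is the negative log-likelihood and (2) is the entropic transport cost, which we call the *Sinkhorn loss*. The balance requirement in (2) is known in clustering as *fairness* [4]. It is also used by self-labeling methods for deep networks [5].

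This paper asks when fairness removes the spurious local minima of (1). Section 1.1 states the problem, Sections 1.2–1.3 review what is known, and Section 1.4 gives our answer.

### 1.1 Sinkhorn loss basics

Alternating minimization over $y$ and $\theta$ gives EM for (1) and *Sinkhorn-EM* for (2). Clearly $L\ge L_{ml}$. Equality holds at $\mu=(\mu_1,\dots,\mu_K)$ because the true posterior is fair. Thus the global minimizers of both losses are the relabelings of $\mu$. Any other local minimum is *spurious*.

The *separation* of the mixture is $\Delta:=\min_{i\ne l}|\mu_i-\mu_l|$.

**Definition 1.** The *threshold* $\Delta^*(K)$ is the supremum of $\Delta$ over all such $K$-component mixtures, in all dimensions, for which $L$ has a spurious local minimum.

### 1.2 Local minima of the likelihood

Srebro [6] asked whether (1) has spurious minima. Jin et al. [7] found them for $K\ge3$ at arbitrarily large separation, so the analogous threshold for (1) is infinite. Chen et al. [8] describe these minima through two patterns: several centers fit one component, or one center fits several components.

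Global guarantees have been obtained by enlarging the model. Zhou et al. [9] add extra centers, while Balanov and Bendory [10] let the weights vary in dimension one.

### 1.3 Fairness and local minima

Transport losses have been reported to avoid bad optima in practice [1], [11]. The analyses of Sinkhorn-EM in [1], [12] concern two components. Without the entropy term, bad critical points are known for uniform densities [13].

The closest work is by Mena [2]. For general $K$, he excludes stationary points of (2) with the "many-fit-one" pattern, under a separation condition between groups of components. His experiments show that Sinkhorn-EM improves on EM but deteriorates for large $K$. These results leave open whether other spurious minima exist for well-separated mixtures, and what separation would exclude them all.

For comparison, separation of order $\sqrt{\ln K}$ suffices to learn the mixture from polynomially many samples [14]. Separation $(\ln K)^{1/2+\epsilon}$ suffices in polynomial time [15].

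### 1.4 Summary of our contributions

We prove that, for absolute constants $c,C>0$ and all large $K$,

$$c\,\frac{K}{\sqrt{\ln K}}\ \le\ \Delta^*(K)\ \le\ C\,K\ln^{13}K.\tag{3}$$

First, Theorem 1 in Section 3 constructs a spurious minimum in which no two centers fit the same component. One component has no center, and one center lies in empty space. Fairness holds because a unit of mass passes between them along many thin paths, each of which is stable.

Second, Theorem 2 in Section 4 shows that this construction is optimal up to logarithmic factors. It assumes nothing about the dimension, the diameter or the linear independence of the means. Both proofs view fair pseudo-labels as mixtures of one-to-one matchings, as explained in Section 2.

## 2 Fair pseudo-labels and matchings

### 2.1 Terminology

Throughout, $K\ge2$, and $c,C$ are positive absolute constants that may change from line to line.

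- $|\cdot|$ is the Euclidean norm, on $\mathbb R^d$ or on $(\mathbb R^d)^K$.
- $y$ is the minimizer in (2) for the current $\theta$, and $Z$ is a label drawn from $y(X)$.
- $\mathbb E_i$ is expectation under $X=\mu_i+\xi$, where $\xi\sim\mathcal N(0,I_d)$.
- $P_{ij}:=\mathbb E_iy_j$. Rows are components and columns are centers. By fairness, $P$ is doubly stochastic.
- A *matching* is a permutation $\pi$ that assigns component $i$ to center $\pi(i)$. The relabeling $M^\pi$ of $\mu$ is defined by $M^\pi_{\pi(i)}=\mu_i$.
- By the theorems of Birkhoff and Carathéodory, $P$ is a convex combination of at most $K^2$ permutation matrices. We fix such a combination and call its coefficients $p_\pi$ the *weights*.

### 2.2 Basic properties

The following formulas are standard; see [1], [2].

**Property 1 (derivatives).** *The minimizer in (2) is unique and has the form $y_j(x)\propto\exp(\theta_j\cdot x+b_j)$. The loss is smooth, with*

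$$\nabla L(\theta)=\theta-F(\theta),\qquad F(\theta)_j:=\sum_i\mathbb E_i[Xy_j],$$

$$\nabla^2L(\theta)[v,v]=|v|^2-Q(v),\qquad Q(v):=\min_{c_1,\dots,c_K}\sum_i\mathbb E_i\operatorname{Var}(v_Z\cdot X+c_Z\mid X).$$

*For any points $z_1,\dots,z_K$,*

$$Q(v)\le2\sum_{i,j}\mathbb E_i\big[y_j(1-y_j)\,(v_j\cdot(X-z_j))^2\big].\tag{4}$$

*Proof.* Lagrange duality gives

$$L(\theta)=\text{const}+\tfrac12|\theta|^2-\min_b\Big\{\sum_i\mathbb E_i\ln\sum_je^{\theta_j\cdot X+b_j}-\sum_jb_j\Big\}.$$

Modulo constant vectors $b$, the expression in braces is coercive in $b$ and has a positive definite Hessian. Its minimizer is therefore unique modulo constants and smooth in $\theta$. The envelope theorem gives the gradient, and the Schur complement gives $Q$. For (4), take $c_j=-v_j\cdot z_j$ and use

$$\sum_{j<l}y_jy_l(u_j-u_l)^2\le2\sum_jy_j(1-y_j)u_j^2.\qquad\square$$

Sinkhorn-EM is the iteration $\theta\mapsto F(\theta)$. Its Jacobian is the positive semidefinite matrix of $Q$.

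**Definition 2.** A point $\theta$ is *stable* if $F(\theta)=\theta$ and $Q(v)\le|v|^2$ for all $v$.

Every local minimum is stable.

We use two Gaussian estimates. If $0\le g(\xi)\le1$, $\mathbb Eg=p$ and $|e|=1$, then

$$|\mathbb E[g\xi]|\le p\sqrt{2\ln(1/p)},\qquad \mathbb E[g\,(e\cdot\xi)^2]\le4p\ln(2/p).\tag{5}$$

They follow from Jensen's inequality under the density $g/p$, applied to $\exp(t\,e\cdot\xi)$ and $\exp((e\cdot\xi)^2/4)$. Taking $g=\frac1K\sum_iy_j(\mu_i+\xi)$, which has mean $1/K$, gives

$$F(\theta)=\sum_\pi p_\pi M^\pi+\zeta,\qquad|\zeta_j|\le\sqrt{2\ln K},\tag{6}$$

$$\sum_i\mathbb E_i(v_Z\cdot\xi)^2\le4\ln(2K)\,|v|^2.\tag{7}$$

**Property 2 (heavy matchings are nearly optimal).** *Let $\theta$ be arbitrary, let $p_\pi>0$, and put $h=\ln(1/p_\pi)$. For every matching $\pi'$,*

$$\tfrac12|M^\pi-\theta|^2-\tfrac12|M^{\pi'}-\theta|^2\le\sum_{i:\ \pi(i)\ne\pi'(i)}\Big(h+|\theta_{\pi(i)}-\theta_{\pi'(i)}|\sqrt{2h}\Big),\tag{8}$$

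$$|M^\pi-\theta|\le|M^{\pi'}-\theta|+3\sqrt{2Kh}.\tag{9}$$

*Proof.* Put $\beta_{ij}=\theta_j\cdot\mu_i+b_j$. In component $i$,

$$\ln(y_l/y_j)=\beta_{il}-\beta_{ij}+(\theta_l-\theta_j)\cdot\xi.$$

Jensen's inequality and (5) give

$$\mathbb E_i[-\ln y_j\mid Z=j]\le\ln(1/P_{ij}),\qquad\big|\mathbb E_i[\xi\mid Z=j]\big|\le\sqrt{2\ln(1/P_{ij})}.\tag{10}$$

Since $y_l\le1$, it follows that

$$\beta_{il}-\beta_{ij}\le\ln(1/P_{ij})+|\theta_l-\theta_j|\sqrt{2\ln(1/P_{ij})}.\tag{11}$$

Take $j=\pi(i)$ and $l=\pi'(i)$, and sum over the rows where these differ. The offsets $b$ cancel and $P_{i\pi(i)}\ge p_\pi$, which proves (8).

Write $A=|M^\pi-\theta|$, $B=|M^{\pi'}-\theta|$ and $u=\sqrt{2Kh}$. By Cauchy–Schwarz, (8) implies $A^2-B^2\le u^2+2u(A+B)$. Hence $A\le B+3u$. $\square$

When averaging (9) we use $\sum_\pi p_\pi\sqrt{\ln(1/p_\pi)}\le\sqrt{2\ln K}$, which holds because there are at most $K^2$ weights.

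## 3 Spurious minima at nearly linear separation

### 3.1 The mixture

Let $m=\lfloor(K-1)/2\rfloor$ and $s=\Delta/\sqrt2$, and let $e_0,\dots,e_m$ be the standard basis of $\mathbb R^{m+1}$. There is one component indexed by $0$, and there are two components $a,a'$ for each $a=1,\dots,m$:

$$\mu_0=0,\qquad\mu_a=s(2e_a+2e_0),\qquad\mu_{a'}=s(e_a+4e_0).$$

If $K$ is even, we add $\mu_*=-4se_0$. The separation is $\sqrt2s=\Delta$.

We look for a local minimum near the configuration

$$z_0=4se_0,\qquad z_j=\mu_j\quad(j\ne0).$$

Define reduced costs $\kappa_{ij}=|\mu_i-z_j|^2/s^2+\chi_i-\psi_j$, where

$$\chi_a=\psi_a=8,\qquad\chi_{a'}=\psi_{a'}=13,\qquad\chi_*=\psi_*=0,\qquad\chi_0=0,\quad\psi_0=14.$$

Their values, with $b\ne a$, are:

| $\kappa_{ij}$ | $j=0$ | $a$ | $b$ | $a'$ | $b'$ | $*$ |
|---|---|---|---|---|---|---|
| $i=0$ | 2 | 0 | 0 | 4 | 4 | 16 |
| $i=a$ | 2 | 0 | 8 | 0 | 4 | 48 |
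| $i=a'$ | 0 | 10 | 14 | 0 | 2 | 78 |
| $i=*$ | 50 | 32 | 32 | 52 | 52 | 0 |

Call $(i,j)$ *tight* if $\kappa_{ij}=0$. The matchings that use only tight pairs are the $m$ three-cycles $\pi_a:\ 0\to a\to a'\to0$. All other pairs have $\kappa_{ij}\ge2$.

### 3.2 Existence and stability

**Theorem 1 (spurious minima).** *There are absolute constants $c_1,C_1>0$ with the following property. If $K$ is large and*

$$C_1\ln^{3/2}K\le\Delta\le c_1K/\sqrt{\ln K},$$

*then the loss of the mixture above has a stationary point $\theta$ with $\nabla^2L(\theta)\succeq\frac12I$ and with no center within distance $\Delta$ of $\mu_0$. This point is a spurious local minimum. Sinkhorn-EM converges to it from an open set of initializations.*

*Proof.* Permutations of $\{1,\dots,m\}$ act on the indices $a,a'$ and on the vectors $e_a$, and they preserve the mixture. Let $\Theta$ be the set of configurations invariant under this action that satisfy $|\theta_j-z_j|\le s/400$ for all $j$. It is compact and convex, and it contains $z$. For $\theta\in\Theta$, uniqueness of $y$ implies that $P$ and $F(\theta)$ are invariant too.

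*Step 1: the matrix $P$.* Fix $\theta\in\Theta$. Let $\pi$ be a matching with $N\ge1$ non-tight pairs.

If $\pi(a)=a'$, then either $\pi(a')=0$ or the pair $(a',\pi(a'))$ is non-tight. So there are at most $N+1$ such indices $a$. At most two other tight pairs of $\pi$ move an index. Hence $\pi$ moves at most $2N+3$ indices, and it differs from $\pi_1$ in at most $8N$ rows.

The table gives $|M^\pi-z|^2-|M^{\pi_1}-z|^2\ge2Ns^2$. All distances $|\mu_i-z_j|$ and $|\theta_j-\theta_l|$ are at most $9s$. Replacing $z$ by $\theta$ therefore changes each squared distance by at most $19s^2/400$, and the difference stays at least $Ns^2$. Now (8) gives

$$Ns^2/2\le8N\big(h+9s\sqrt{2h}\big),$$

so $p_\pi\le e^{-cs^2}$.

By symmetry, $P_{0a}$ does not depend on $a$. Thus each $p_{\pi_a}$ is within $2K^2e^{-cs^2}$ of $1/m$. For large $K$, it follows that $P$ is entrywise within $(Ks)^{-10}$ of the average of the permutation matrices of $\pi_1,\dots,\pi_m$. Call an error *negligible* if it is $O((Ks)^{-5})$.

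*Step 2: a fixed point.* Under this average, column $0$ is uniform on the components $a'$, so its mean is at distance $s/\sqrt m$ from $z_0$. Every other column has mean within $\sqrt8s/m$ of $z_j$. By (6), for large $K$,

$$|F(\theta)_j-z_j|\le s/\sqrt m+\sqrt{2\ln K}+1\le s/400.$$

So $F$ maps $\Theta$ into itself, and Brouwer's theorem gives a fixed point $\theta\in\Theta$. All its centers have norm at least $(\sqrt8-1/400)s>\Delta$.

*Step 3: the Hessian.* Put $g_{ij}=\mathbb E_i[y_j(1-y_j)]$. For $j=a$ let $n=e_a$, and for $j=a'$ let $n=(e_a+e_0)/\sqrt2$. In both cases $n\cdot(\theta_j-\theta_l)\ge s/2$ for every $l\ne j$. Gaussian integration by parts gives

$$\mathbb E_i[(n\cdot\xi)y_j]=\mathbb E_i\Big[y_j\sum_ly_l\,n\cdot(\theta_j-\theta_l)\Big]\ge\frac s2\,g_{ij}.$$

By Step 1, $\min(P_{ij},1-P_{ij})\le2/m$. Applying (5) to $y_j$ or to $1-y_j$ yields

$$g_{ij}\le w:=\frac{C\sqrt{\ln K}}{Ks}.\tag{12}$$

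For the pair $(a',0)$, use

$$y_0(1-y_0)\le y_{a'}(1-y_{a'})+(1-y_0-y_{a'}).$$

The last term has negligible mean in component $a'$. For all remaining pairs, $g_{ij}\le\min(P_{ij},1-P_{ij})$ is negligible. After enlarging $C$, (12) holds for all pairs.

Let $\omega_j=\sum_ig_{ij}\le Kw$. Apply (4), split $X-z_j=(\mu_i-z_j)+\xi$, and use (5) for the function $\frac1K\sum_i[y_j(1-y_j)](\mu_i+\xi)$. This gives

$$Q(v)\le4\sum_{i,j}g_{ij}\big(v_j\cdot(\mu_i-z_j)\big)^2+16\sum_j\omega_j\ln(2K/\omega_j)\,|v_j|^2.$$

Consider the first sum.

- Non-tight pairs contribute a negligible multiple of $|v|^2$.
- A column $j\ne0$ has at most two tight pairs, which contribute at most $Cws^2|v_j|^2$.
- Column $0$ has $m$ tight pairs. The vectors $\mu_{a'}-z_0=se_a$ are orthogonal, so these contribute at most $4ws^2|v_0|^2$ in total.

Since $ws^2=Cs\sqrt{\ln K}/K$, the first sum is at most $|v|^2/4$ when $c_1$ is small. Since $\omega_j\le C/(C_1\ln K)$, the second is at most $|v|^2/4$ when $C_1$ is large.

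Thus $0\le Q(v)\le|v|^2/2$. This proves the Hessian bound and shows that $F$ is a contraction near $\theta$. $\square$

## 4 Absence of spurious minima

### 4.1 Overview

We show that at separation $CK\ln^{13}K$ every stable point is a relabeling of $\mu$. Section 4.2 treats the base case, where one matching has most of the weight.

Otherwise, mass can be exchanged between matchings. Section 4.3 shows that stability limits the eigenvalues of a quadratic form that measures such exchanges. This form can have rank of order $K^2$, so its full trace is too weak a tool to reach the threshold. Section 4.4 provides a much smaller subspace that retains a polylogarithmic fraction of the trace. Section 4.5 combines these facts.

### 4.2 The case of a dominant matching

**Property 3 (dominant matching).** *Let $\Delta\ge CK$. If $F(\theta)=\theta$ and $p_\pi\ge0.9$ for some $\pi$, then $\theta=M^\pi$.*

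*Proof.* Relabel the centers so that the dominant matching is the identity. By (6),

$$p_{\rm id}(\theta-\mu)=\sum_{\pi\ne\rm id}p_\pi(M^\pi-\theta)+\zeta.$$

By (9), $0.9|\theta-\mu|\le0.1|\theta-\mu|+C\sqrt{K\ln K}$. Hence $\theta$ lies in the ball $U$ of radius $\Delta/4$ around $\mu$. Since $\mu$ is stationary, it suffices to show that $L$ is strictly convex on $U$.

Consider any point of $U$, with its own matrix $P$ and weights. For $\pi\ne\rm id$, put $A=|M^\pi-\mu|\ge\Delta$. Inequality (9) gives $A/2\le3\sqrt{2Kh}$, so $h\ge A^2/(72K)\ge A$. Therefore

$$P_{ij}\le K^2e^{-|\mu_i-\mu_j|}\quad(i\ne j),\qquad1-P_{jj}\le K^3e^{-\Delta}.$$

Use (4) with $z_j=\mu_j$, and apply Cauchy–Schwarz to each expectation. This gives

$$Q(v)\le CK^2\Delta^2e^{-\Delta/2}|v|^2\le|v|^2/2.\qquad\square$$

### 4.3 Stability in terms of matchings

**Definition 3.** A set $\mathcal A$ of matchings is *admissible* if each member has weight at least $K^{-8}$ and the total weight is at least $1/2$.

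Given such a set, draw $\pi,\pi'$ independently from the weights conditioned on $\mathcal A$. Define

$$P'_{ij}=\Pr(\pi(i)=j),\qquad\theta'=\mathbb EM^\pi,\qquad W=M^\pi-M^{\pi'}.$$

The matrix $P'$ is doubly stochastic and $P'\le2P$. If $P'_{ij}>0$, then both $P'_{ij}$ and $P_{ij}$ are at least $K^{-8}$.

The next proof uses Prékopa's theorem [16]: if $f(x,t)$ is log-concave, then so is $t\mapsto\int f(x,t)\,dx$. Its use for variance bounds in entropic transport is due to Delalande [17] and Chizat et al. [18]. We need a weighted form that is unaffected by distant centers.

**Property 4 (weighted variance bound).** *Fix a row $i$ and put $D_j=|\mu_i-\theta_j|$. For every $u\in\mathbb R^K$ there is $a\in\mathbb R$ such that*

$$\sum_j\frac{P'_{ij}(u_j-a)^2}{1+D_j+\sum_lP'_{il}D_l}\le C\ln^2K\cdot\mathcal E,\qquad\mathcal E:=\mathbb E_i\operatorname{Var}(u_Z\mid X).$$

*Proof.* Let $J=\{j:P'_{ij}>0\}$ and $R_0=1+2\sum_lP'_{il}D_l$. The labels with $D_j\le R_0$ have mass at least $1/2$ in row $i$ of $P'$. Choose one of them, $o\in J$.

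For $\lambda>0$, the function

$$(\xi,t)\mapsto-\tfrac12|\xi|^2+\lambda\Big(\beta_{io}+\theta_o\cdot\xi-\ln\sum_je^{\beta_{ij}+\theta_j\cdot\xi+tu_j}\Big)$$

is concave. Integrate its exponential over $\xi$, take the logarithm, and differentiate twice at $t=0$. With $\bar u=\sum_jy_ju_j$, Prékopa's theorem gives

$$\lambda\operatorname{Var}_\lambda(\bar u)\le\mathbb E_\lambda\operatorname{Var}(u_Z\mid X),$$

where the subscript $\lambda$ refers to component $i$ reweighted by $y_o^\lambda$. Taking $a=\mathbb E_\lambda\bar u$ and using $y_o^\lambda\le1$, we get

$$\mathbb E_i\big[y_o^\lambda(u_Z-a)^2\big]\le(1+1/\lambda)\,\mathcal E.\tag{13}$$

Let $R\ge R_0$, and let $j\in J$ have $D_j\le R$. Then $|\theta_j-\theta_o|\le2R$, and

$$-\ln y_o=-\ln y_j+(\beta_{ij}-\beta_{io})+(\theta_j-\theta_o)\cdot\xi.$$

Since $P_{ij},P_{io}\ge K^{-8}$, inequalities (10) and (11) give $\mathbb E_i[-\ln y_o\mid Z=j]\le CR\ln K$. Choose $\lambda=1/(CR\ln K)$. Jensen's inequality then gives $\mathbb E_i[y_o^\lambda\mid Z=j]\ge1/e$. By (13), there is $a_R$ with

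$$\sum_{j:\ D_j\le R}P'_{ij}(u_j-a_R)^2\le CR\ln K\cdot\mathcal E.\tag{14}$$

The sums for $R$ and $R_0$ share mass at least $1/2$. Hence $(a_R-a_{R_0})^2\le CR\ln K\cdot\mathcal E$, and (14) also holds with $a_{R_0}$ in place of $a_R$.

Every $j\in J$ has $D_j\le K^8R_0$. Divide (14) by $R$ and sum over the $O(\ln K)$ values $R=2^tR_0$ needed to cover $J$. $\square$

For any $\eta\ge1+2\max_j|\theta_j-\theta'_j|$, define

$$D'_{ij}=|\mu_i-\theta'_j|,\qquad T=\sum_{i,j}P'_{ij}D'_{ij},\qquad\ell_{ij}=D'_{ij}+\sum_lP'_{il}D'_{il}+\eta,$$

$$\operatorname{len}(\pi,\pi')=\sum_{i:\ \pi(i)\ne\pi'(i)}\big(\ell_{i\pi(i)}+\ell_{i\pi'(i)}\big),\qquad\Phi(v)=\sum_{i,j}\frac{P'_{ij}}{\ell_{ij}}\big(v_j\cdot(\mu_i-\theta'_j)\big)^2.$$

The form $\Phi$ is block diagonal, with one block per center, and has rank at most $K^2$.

**Property 5 (consequences of stability).** *Let $\theta$ be stable and let $\Lambda=C\ln^3K$ with $C$ large.*

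*(a) The restriction of $\Phi$ to any subspace has at most $2K$ eigenvalues above $\Lambda$.*

*(b) For every unit vector $v$,*

$$\big(\mathbb E|v\cdot W|\big)^2\le2\Lambda\,\mathbb E\operatorname{len},\qquad\mathbb E(v\cdot W)^2\le2\Lambda\max_{\mathcal A\times\mathcal A}\operatorname{len}.$$

*Proof.* Given $v$, choose $c_1,\dots,c_K$ attaining $Q(v)$. By stability and (7),

$$\sum_i\mathbb E_i\operatorname{Var}(v_Z\cdot\mu_i+c_Z\mid X)\le2Q(v)+2\sum_i\mathbb E_i(v_Z\cdot\xi)^2\le C\ln K\,|v|^2.$$

Apply Property 4 in every row, noting that its denominators are at most $\ell_{ij}$. We obtain numbers $a_i$ such that

$$\sum_{i,j}\frac{P'_{ij}}{\ell_{ij}}r_{ij}^2\le\Lambda|v|^2,\qquad r_{ij}:=v_j\cdot\mu_i+c_j-a_i.\tag{15}$$

(a) Suppose $\Phi(v)>\Lambda|v|^2$ for all nonzero $v$ in a subspace of dimension $2K+1$. Arrays of the form $(c_j-a_i)_{ij}$ span at most $2K$ dimensions. So for some nonzero $v$ in the subspace, the array $v_j\cdot(\mu_i-\theta'_j)$ is orthogonal to all of them under the weights $P'_{ij}/\ell_{ij}$. For this $v$, the left side of (15) is at least $\Phi(v)$, a contradiction.

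(b) Each matching uses every $a_i$ and every $c_j$ once. Therefore

$$v\cdot W=\sum_{i:\ \pi(i)\ne\pi'(i)}\big(r_{i\pi(i)}-r_{i\pi'(i)}\big).$$

By Cauchy–Schwarz, $(v\cdot W)^2\le\operatorname{len}\cdot G$, where

$$G=\sum_i\Big(\frac{r_{i\pi(i)}^2}{\ell_{i\pi(i)}}+\frac{r_{i\pi'(i)}^2}{\ell_{i\pi'(i)}}\Big).$$

By (15), $\mathbb EG\le2\Lambda$. Both claims follow. $\square$

### 4.4 Preferred directions in finite Markov chains

A single state of a chain can spread its steps evenly over about $K$ orthogonal directions. The next property shows that this cannot be typical for a doubly stochastic chain, since a short walk would then have too many possible endpoints.

**Property 6 (one direction per state).** *Let $x_1,\dots,x_K\in\mathbb R^d$, and let $P'$ be any doubly stochastic matrix whose nonzero entries are at least $K^{-8}$. Then*

$$\sum_{i,j}P'_{ij}|x_i-x_j|\le C\ln^4K\sum_j\nu(j),\qquad\nu(j):=\max_{|e|\le1}\sum_iP'_{ij}\,|e\cdot(x_i-x_j)|.$$

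*Proof.* Denote the left side by $\Gamma$, assume $\Gamma>0$, and put $\epsilon=\sum_j\nu(j)/\Gamma$. Consider the chain that moves from $j$ to $i$ with probability $P'_{ij}$.

*Choice of scale.* Every possible step has length at most $K^8\Gamma$. Steps shorter than $\Gamma/(2K)$ contribute at most $\Gamma/2$. So some dyadic range of lengths contributes at least $\Gamma/(C\ln K)$. Rescale so that this range is $[1,2)$, and call its transitions *marked*. Their total mass $f=\sum_{\rm marked}P'_{ij}$ satisfies $1\le\Gamma/f\le C\ln K$.

*The walk.* Split the transition matrix as $N_0+N_1$, where $N_1$ contains the marked transitions. Start the chain from the distribution $\alpha=\mathbf 1^\top N_1/f$.

Since $\mathbf 1^\top=\mathbf 1^\top N_0+f\alpha$, we have

$$g:=\sum_{n\ge0}\alpha N_0^n\le\mathbf 1^\top/f.$$

The vector $g$ counts expected departures from each state up to and including the first marked transition. That transition occurs almost surely, because all states are recurrent and the starting class contains a marked transition. The distribution after it is $gN_1\le\alpha$, and hence equals $\alpha$.

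Let $\tau=\lceil2\ln K\rceil+2$, and stop the chain $(j_t)$ at the time $n$ of its $\tau$-th marked transition. Each state has at most $\tau/f$ expected departures. Put

$$s_t=x_{j_t}-x_{j_{t-1}},\qquad Y_t=x_{j_t}-x_{j_0},\qquad B=\tau\Gamma/f,$$

so that $\tau\le B\le C\ln^2K$. For any predictable vectors $e_t$ of norm at most one,

$$\mathbb E\sum_{t\le n}|s_t|\le B,\qquad\mathbb E\sum_{t\le n}|e_t\cdot s_t|\le\mathbb E\sum_{t\le n}\nu(j_{t-1})\le\epsilon B.$$

By Markov's inequality, with probability at least $0.6$ the following four bounds all hold, with $0/0=0$:

$$\sum_{t\le n}|s_t|\le10B,\qquad\sum_{t\le n}\nu(j_{t-1})\le10\epsilon B,$$

$$\sum_{t\le n}\frac{|s_t\cdot Y_{t-1}|}{|Y_{t-1}|}\le10\epsilon B,\qquad\sum_{t\ \rm marked}\ \sum_{t<u\le n}|s_t\cdot s_u|\le20\tau\epsilon B.$$

*Counting endpoints.* Suppose $\epsilon\le1/(500B^2)$. On the event above, every marked step satisfies

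$$s_t\cdot Y_n=|s_t|^2+s_t\cdot Y_{t-1}+\sum_{t<u\le n}s_t\cdot s_u\ge1-120\epsilon B^2\ge\tfrac12.$$

Thus the direction $Y_n/|Y_n|$ has inner product at least $1/(20B)$ with $\tau$ of the steps. This direction has at most $K^2$ possible values.

Fix one such value $e$, and let $I_t$ indicate that $|e\cdot s_t|\ge1/(20B)$. Given the past, $I_t=1$ has probability at most $20B\nu(j_{t-1})$. Therefore

$$\exp\sum_{u\le t}\big(I_u-40B\nu(j_{u-1})\big)$$

is a nonnegative supermartingale starting at one. On the event above, one of these supermartingales reaches $\exp(\tau-1)$. The maximal inequality and a union bound give

$$0.6\le K^2\exp(1-\tau)\le\exp(-1),$$

which is false. Hence $\epsilon>1/(500B^2)\ge c/\ln^4K$. $\square$

### 4.5 The general case

**Theorem 2 (no spurious minima).** *There is an absolute constant $C_2$ with the following property. For all $K\ge2$ and $d\ge1$, if $\Delta\ge C_2K\ln^{13}K$, then every stable point of $L$ is a relabeling of $\mu$. In particular, every local minimum is global, and the Hessian has a negative eigenvalue at every other stationary point.*

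*Proof.* Let $\theta$ be stable. By Property 3, it suffices to reach a contradiction when all weights are below $0.9$.

*Step 1: discarding matchings moves the centers by less than $\Delta$.* Let $\mathcal A_0$ consist of all matchings of weight at least $K^{-8}$. The others have total weight $q\le K^{-6}$, so $\mathcal A_0$ is admissible. Write $\theta^0$ and $T_0$ for its values of $\theta'$ and $T$. By (6),

$$(1-q)(\theta-\theta^0)=\sum_{\pi\notin\mathcal A_0}p_\pi(M^\pi-\theta)+\zeta.$$

Some $\pi'\in\mathcal A_0$ has $|M^{\pi'}-\theta^0|\le T_0$. Using it in (9) and rearranging gives

$$|\theta-\theta^0|\le2K^{-6}T_0+C\sqrt{K\ln K}.\tag{16}$$

Apply Section 4.3 to $\mathcal A_0$ with $\eta=1+2|\theta-\theta^0|$. Then

$$S:=\sum_{i,j}P'_{ij}\ell_{ij}=2T_0+K\eta\le3T_0+CK^2.$$

Since $\mathbb E\operatorname{len}\le2S$, Property 5(b) gives, for all unit $v$,

$$\mathbb E|v\cdot(M^\pi-\theta^0)|\le\mathbb E|v\cdot W|\le2\sqrt{\Lambda S}.\tag{17}$$

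If $v$ is supported on one block, then $\Phi(v)$ is at most the left side of (17), because $\ell_{ij}\ge D'_{ij}$. So every eigenvalue of $\Phi$ is at most $2\sqrt{\Lambda S}$. By Cauchy–Schwarz, Property 5(a) and the rank bound,

$$T_0^2/S\le\operatorname{tr}\Phi\le K^2\Lambda+4K\sqrt{\Lambda S}.$$

If $T_0\ge K^2$, then $S\le CT_0$, and this inequality gives $T_0\le CK^2\Lambda$. Hence in all cases

$$T_0\le S\le CK^2\Lambda.$$

Any admissible set $\mathcal A$ has probability at least $1/2$ within $\mathcal A_0$. By (17), its mean satisfies $|\theta'-\theta^0|\le4\sqrt{\Lambda S}\le CK\Lambda$. With (16), this gives $1+2|\theta-\theta'|\le\Delta$ when $C_2$ is large. We may therefore take $\eta=\Delta$ for every admissible set.

*Step 2: a set of matchings with a single scale.* Equip $\mathcal A_0$ with the metric

$$\rho(\pi,\pi')=\sum_j|M^\pi_j-M^{\pi'}_j|.$$

Its nonzero values lie between $\Delta$ and $2K^8T_0\le CK^{10}\Lambda$.

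The set $\mathcal A_0$ has weight at least $63/64$. For $t\in[0.9,0.98]$, let $r(t)$ be the least radius of a closed ball in $\mathcal A_0$ of weight at least $t$. No single weight reaches $0.9$, so $r(0.9)\ge\Delta$. The function $r(t)$ can double only $O(\ln K)$ times. Hence, for $\delta=c/\ln K$, some $t\in[0.9,0.98-\delta]$ has $r(t+\delta)\le2r(t)$.

Put $r=r(t)\ge\Delta$, and let $\mathcal A$ be a ball attaining $r(t+\delta)$. It is admissible and has diameter at most $4r$. From now on, the notation of Section 4.3 refers to $\mathcal A$, with $\eta=\Delta$.

Every open ball of radius $r$ has weight below $t$. Thus $\mathbb E\rho(\pi,\pi')\ge\delta r$. Also $\mathbb E\rho\le2T$, and each $\pi\in\mathcal A$ has $\sum_j|M^\pi_j-\theta'_j|\le4r$. Therefore

$$\delta r/2\le T\le4r.\tag{18}$$

Two members of $\mathcal A$ differ in at most $4r/\Delta$ columns, and in equally many rows. Consequently,

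$$\operatorname{len}\le24r,\qquad\sum_j\big(1-\max_iP'_{ij}\big)\le\sum_j\Pr(W_j\ne0)\le4r/\Delta.\tag{19}$$

For a unit vector $v$ supported on one block, $\ell_{ij}\ge\Delta$ gives $\Phi(v)\le\mathbb E(v\cdot W)^2/(2\Delta)$. By Property 5(b),

$$\text{every eigenvalue of }\Phi\text{ is at most }24\Lambda r/\Delta.\tag{20}$$

*Step 3: a small subspace.* Call column $j$ *pure* if it has an entry of $P'$ above $1/2$. Such entries lie in distinct rows, so we may relabel the centers to put them on the diagonal. By (19), at most $8r/\Delta$ columns are impure.

Let $V_0$ be the span of the vectors $\theta'_j-\mu_j$ over impure $j$. Let $x_i$ and $\bar x_j$ be the projections of $\mu_i$ and $\theta'_j$ onto $V_0^\perp$. Then $\bar x_j=\sum_iP'_{ij}x_i$. Choose $e_j\in V_0^\perp$ attaining $\nu(j)$ in Property 6.

For impure $j$, we have $\bar x_j=x_j$. For pure $j$,

$$|e_j\cdot(x_j-\bar x_j)|\le2\sum_iP'_{ij}|e_j\cdot(x_i-\bar x_j)|.$$

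The triangle inequality and Property 6 now give

$$\sum_{i,j}P'_{ij}|x_i-\bar x_j|\le2\sum_{i,j}P'_{ij}|x_i-x_j|\le C\ln^4K\sum_{i,j}P'_{ij}|e_j\cdot(x_i-\bar x_j)|.$$

Let $\Pi_j$ be the orthogonal projection onto $V_j=V_0+\mathbb Re_j$. Adding back the components in $V_0$, we obtain

$$\sum_{i,j}P'_{ij}|\Pi_j(\mu_i-\theta'_j)|\ge cT/\ln^4K.\tag{21}$$

The space $V=V_1\times\dots\times V_K$ has dimension at most $K(8r/\Delta+1)\le9Kr/\Delta$.

*Step 4: the trace on $V$.* By Property 5(a) and (20),

$$\operatorname{tr}\Phi|_V\le\frac{9Kr}{\Delta}\,\Lambda+2K\cdot\frac{24\Lambda r}{\Delta}=\frac{57K\Lambda r}{\Delta}.\tag{22}$$

For a lower bound, remove one largest entry from each column of $P'$, and let $\mathcal J$ be the set of remaining pairs. Since $\sum_iP'_{ij}\Pi_j(\mu_i-\theta'_j)=0$, the pairs in $\mathcal J$ carry at least half of the sum in (21). By (18) and (19),

$$\sum_{\mathcal J}P'_{ij}\ell_{ij}\le2T+4r\le12r.$$

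Cauchy–Schwarz, (18) and (21) give

$$\operatorname{tr}\Phi|_V=\sum_{i,j}\frac{P'_{ij}}{\ell_{ij}}|\Pi_j(\mu_i-\theta'_j)|^2\ge\frac{c\,T^2}{r\ln^8K}\ge\frac{c\,r}{\ln^{10}K}.\tag{23}$$

Together, (22) and (23) imply $\Delta\le CK\Lambda\ln^{10}K\le CK\ln^{13}K$, with $C$ independent of $C_2$. This is a contradiction when $C_2$ is large. $\square$

### 4.6 Discussion: fair vs unconstrained pseudo-labels

Under (1), a misplaced center can be trapped by an arbitrarily wide empty region. Under (2), misplaced centers force components to be split, so decision boundaries pass through the data and mass can be exchanged across them.

In the example of Section 3, a path carrying mass $p$ between centers at distance of order $\Delta$ contributes at most about $p\Delta$ to $Q$, ignoring logarithms. Dividing the mass among $K/2$ paths keeps each one stable until $\Delta$ is nearly $K$. Theorem 2 shows that denser networks of paths, or networks with many length scales, gain at most a polylogarithmic factor.

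Our results concern the population loss with known equal weights and identity covariances. They do not determine the exact power of $\ln K$ in (3). The example uses dimension about $K/2$, so the threshold in a fixed dimension may be smaller.

## 5 Conclusions

We showed that the separation needed to exclude spurious minima of the Sinkhorn loss is $K^{1+o(1)}$. Below this scale, Sinkhorn-EM can converge from an open set of initializations to a solution that misses a component, even for mixtures that are easy to learn by other methods. Above it, the true means are the only stable point up to relabeling, whatever their dimension and arrangement.
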